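\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Hilb}{\mathrm{H}}
\newcommand{\tA}{\bm{\mathcal{A}}}
\newcommand{\tB}{\bm{\mathcal{B}}}
\newcommand{\tG}{\bm{\mathcal{G}}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\vc}{\mathsf{c}}
\newcommand{\vf}{\mathsf{f}}
\newcommand{\ve}{\mathsf{e}}
\newcommand{\Id}{\mathsf{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrook}{n_{\mathrm{rook}}}
\newcommand{\niter}{n_{\mathrm{iter}}}

\title{Divergence and convergence of adaptive Tucker-cross approximation of function-valued tensors}
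\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Tucker-cross approximation reconstructs a tensor with entries in a Hilbert space from a subtensor and the fibers through it.
We show that it can diverge when exact pseudoinverses are used.
There is an entire function of two parameters, with arbitrarily fast decay of the best Tucker errors, for which the errors of complete pivoting tend to infinity almost everywhere.
We then prove convergence rates for the method in which the pseudoinverses are truncated or damped and every accepted pivot enters the subtensor.
They follow from an inequality between the residuals at arbitrary pivots and regularized determinants of the unfoldings.
Suppose that the entries have norm at most one, the best entrywise Tucker errors decay superalgebraically, and the tolerance $\tau$ is small.
With regularization of order $\tau^2$, at most $3(r_1+\dots+r_d)$ pivots are accepted, where $(r_1,\dots,r_d)$ is a Tucker rank sufficient for accuracy $\tau^3$.
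No conditioning or incoherence assumption is needed.
With high probability, randomly started rook pivoting returns an approximation that is accurate on most entries.
For analytic maps sampled on sufficiently fine uniform grids, it is accurate on all entries, with an error exponentially small in the number of pivots.
\end{abstract}

\section{Introduction}
The solutions of a PDE with $d$ parameters, computed on a Cartesian grid of parameter values, form a tensor $\tA \in \Hilb^{n_1\times\dots\times n_d}$ with entries in a Hilbert space $\Hilb$.
Budzinskiy, Kazeev, and Olshanskii \cite{BKO} introduced the \emph{Tucker-cross approximation} of such function-valued tensors and an adaptive algorithm, TuckerABC, that computes it from few PDE solves.
In their experiments, its error stays within a small factor of the error of the higher-order SVD.
They note that no general theory predicts the convergence of such algorithms with rook pivoting, even for real entries \cite[\S~4.1]{BKO}.
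Their explanation of the experiments is the heuristic that pivoting keeps the selected subtensor well-conditioned.

This paper studies whether good low-rank approximability of $\tA$ forces the adaptive method to converge.
For the method as formulated in \cite{BKO}, in exact arithmetic, it does not.
We construct an entire function $\eta:[0,1]^2\to\ell_2$ whose best Tucker errors decay as fast as we please, while the errors of complete pivoting grow as fast as we please (Theorem~\ref{thm:div}).
No subsequence of the approximants converges.
On finite grids, the construction also defeats TuckerABC with its own pivoting rule (Corollary~\ref{cor:abc}).

Convergence is restored by regularizing the pseudoinverses at a level $\eps>0$.
Let $\rho_1,\dots,\rho_N$ be the norms of the residuals at \emph{any} sequence of pivots, each of which enlarges the selected subtensor.
Our main result (Theorem~\ref{thm:det}) is the inequality
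\begin{equation}\label{eq:intro}
 \prod_{s=1}^N\Big(1+\frac{\rho_s^2}{\Gamma\eps^2}\Big)\le\prod_{k=1}^d\det\big(\Id+\eps^{-2}\bG_k^*\bG_k\big),
\end{equation}
where $\bG_k$ is the transposed mode-$k$ unfolding of the final subtensor.
Here $\Gamma=4d$ for Tikhonov regularization and $\Gamma=4d\,3^d$ for the truncated SVD.
The inequality contains no growth factor, condition number, or mode size.
For a tensor with entries of norm at most one, it has three consequences.
\begin{enumerate}
\item The number of pivots above a tolerance $\tau$ is controlled by the Tucker ranks, whichever search finds these pivots.
If the best entrywise errors decay superalgebraically, then for every $q>1$, a suitable $\eps$, and small $\tau$, this number is at most a constant (depending on $q$) times the sum of the ranks at accuracy $\tau^q$ (Theorem~\ref{thm:count}).
Sufficiently fast algebraic decay gives algebraic rates (Proposition~\ref{prop:alg}).
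\item The final error is at most $\tau$ on all entries with complete pivoting.
With randomly started rook pivoting, it is at most $\tau$ on all but a prescribed fraction of the entries, with high probability (Proposition~\ref{prop:most}).
\item For analytic maps on sufficiently fine uniform grids, rook pivoting achieves the error $\tau^{1-\gamma}$ on \emph{every} entry with high probability, for any fixed $\gamma\in(0,1)$ and small $\tau$.
It uses $O(\log(1/\tau))$ pivots and $O(\log\log(1/\tau))$ random starts per pivot (Theorem~\ref{thm:analytic}).
\end{enumerate}
The last statement also holds, without regularization, for the classical cross approximation of scalar matrices when the rook searches are run to completion (Corollary~\ref{cor:aca}).
The other positive results concern a modification of TuckerABC; the differences are listed in Section~\ref{sec:compare}.

\subsection{Outline}
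Section~\ref{sec:div} treats the matrix case, where divergence already occurs.
Section~\ref{sec:reg} defines the regularized approximation of tensors and proves \eqref{eq:intro}.
Section~\ref{sec:alg} states and analyzes the adaptive algorithm, and Section~\ref{sec:rom} applies it to analytic parameter-to-solution maps.

\subsection{Relation to prior work on adaptive cross approximation}
For $d=1$, adaptive cross approximation (ACA) with complete pivoting is the greedy reduced-basis algorithm, whose rates were established in \cite{Binev,DPW}.
For scalar matrices, ACA \cite{Bebendorf} is Gaussian elimination.
Its convergence with complete pivoting was proved in \cite{TT,CKM} for functions analytic in a sufficiently large region.
The result closest to ours is due to Gilles \cite{Gilles}, who obtained rates for greedily pivoted QR and LU under broad classes of singular-value decay, and for differentiable and analytic functions of two variables.
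See \cite[\S~4.1]{BKO} for related work on random pivoting with access to all entries.
For QR and LU, the product of the pivots is the volume of the selected submatrix.
Inequality \eqref{eq:intro} replaces this identity for tensors, and Theorem~\ref{thm:div} shows that the rates do not carry over without a change of the method.

Tucker-cross approximation of scalar tensors was developed in \cite{OST,CC}.
The error bounds in \cite{CHHN,CWW} and their function-valued counterparts in \cite{Bud,BKO} depend on the conditioning of the selected submatrices, which the adaptive algorithm does not control.
The bounds in \cite{ZFL} are independent of the mode sizes, but concern algorithms that process the whole tensor.
For tensor trains, there are bounds for maximum-volume indices \cite{Sav} and bounds exponential in the rank for complete pivoting \cite{HQS}.
We are not aware of earlier rates for the adaptive Tucker-cross approximation of \cite{CC,BKO} beyond the QR and LU cases.

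\subsection{Related work on regularization and sequential sampling}
Truncated pseudoinverses have long been used in matrix cross approximation \cite{GTZ,CD}.
The regularized determinant is a standard potential in online regression \cite{AW,Vovk} and online row sampling \cite{CMP}, and we take it from there.
The new point is that $d$ such potentials together control a multilinear approximant, although every pivot changes all $d$ regression problems.
Replacing an exhaustive search for a counterexample by random tests is Angluin's device \cite{Angluin}.
The divergent example is similar in spirit to the entire functions with divergent Pad\'e approximants in \cite{Wallin}.

\section{Divergence of function-valued matrix cross approximation}\label{sec:div}
Throughout, $\Hilb$ is a Hilbert space over $\F\in\{\mathbb{R},\mathbb{C}\}$.
We write $\|\cdot\|$ for the norm of $\Hilb$ and for the $\ell_2$ norm of arrays over $\F$ or $\Hilb$.
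The largest norm of an entry is denoted by $\|\cdot\|_\infty$.

\subsection{Cross approximation with complete pivoting}
Let $\eta:[0,1]^2\to\Hilb$, and let $I_1,I_2\subset[0,1]$ be finite.
The cross approximation of \cite{Bud,BKO} is
\begin{equation}\label{eq:cross2}
 \hat\eta(\alpha,\beta)=\sum_{z\in I_1}\sum_{z'\in I_2}\vf_1(\alpha)_z\,\vf_2(\beta)_{z'}\,\eta(z,z'),
\end{equation}
where $\vf_1(\alpha)$ is the minimum-norm minimizer of
\[
 \vc\mapsto\sum_{z'\in I_2}\Big\|\eta(\alpha,z')-\sum_{z\in I_1}\vc_z\,\eta(z,z')\Big\|^2,
\]
and $\vf_2(\beta)$ is defined symmetrically.
The difference of two minimizers annihilates the core $\eta(I_1,I_2)$, so any minimizers can be used in \eqref{eq:cross2}.

\emph{Complete pivoting} starts from empty sets and $\hat\eta_0=0$.
Iteration $s$ finds a point that maximizes $\|\eta-\hat\eta_{s-1}\|$, adds its coordinates to $I_1$ and $I_2$, and forms $\hat\eta_s$ by \eqref{eq:cross2}.

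\subsection{An entire function with divergent approximants}
\begin{theorem}\label{thm:div}
Let $(\omega_r)$ and $(M_s)$ be any sequences of positive numbers.
There is a map $\eta:[0,1]^2\to\ell_2$ with $\|\eta\|_\infty\le1$ that extends to an entire function of two variables and has the following properties.
\begin{enumerate}
\item For every $r\ge1$, there is a map $\eta_r$ of Tucker rank at most $(r,r)$ with $\|\eta-\eta_r\|_\infty\le\omega_r$.
\item Every pivot of complete pivoting is unique.
\item For every $s\ge5$, it holds that $\|\eta-\hat\eta_s\|\ge M_s$ outside a set of measure $2^{-s}$.
\end{enumerate}
\end{theorem}

The construction uses functions $\psi_s$ that are very small on the selected nodes and equal to one at the next node.
The least-squares fit gives such a function a large coefficient.
The resulting error attracts the next pivot, and that pivot prepares the same effect for a later iteration.

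\begin{proof}
\textbf{1. Peak functions.}
Let $z_1=0$, $z_2=1$, $z_3=1/2$, and let $z_4,z_5,\dots$ be further pairwise distinct points of $(0,1)$.
Set $\chi_1(x)=1-x$, $\chi_2(x)=x$, and $\chi_3(x)=4x(1-x)$.
For $s\ge4$, let $\lambda_s$ be the Lagrange polynomial of the node $z_s$ among $z_1,\dots,z_{s+2}$.
Taylor's formula gives a constant $C_s$ such that $\lambda_s(x)^2\le\exp\big(2\lambda_s'(z_s)(x-z_s)+C_s(x-z_s)^2\big)$ on $[0,1]$.
Define
\[
 \chi_s(x)=\lambda_s(x)^2\exp\big(-2\lambda_s'(z_s)(x-z_s)-(C_s+1)(x-z_s)^2\big).
\]
This entire function has double zeros at the $z_l$ with $l\le s+2$, $l\ne s$, and no other zeros.
Moreover, $\chi_s'(z_s)=0$.
For every $s\ge1$,
\begin{equation}\label{eq:chi}
 \chi_s(z_s)=1,\qquad \chi_s(z_l)=0\ \ (l<s),\qquad 0\le\chi_s(x)\le1-\tfrac12(x-z_s)^2\ \text{ on }[0,1].
\end{equation}
For $s\ge6$, put $\psi_s=\chi_s+\delta_s\chi_{s-2}$ with $0<\delta_s\le1/2$.
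Among the nodes $z_1,\dots,z_{s-1}$, this function is nonzero only at $z_{s-2}$, where it equals $\delta_s$.
Since $\chi_{s-2}$ has a double zero at $z_s$, all sufficiently small $\delta_s$ give
\begin{equation}\label{eq:psi}
 \psi_s(z_s)=1,\qquad \chi_s(x)\le\psi_s(x)\le1-\tfrac14(x-z_s)^2\ \text{ on }[0,1].
\end{equation}

\textbf{2. The function.}
Let $(x_s,y_s)$ stand for $(\alpha,\beta)$ if $s$ is even and for $(\beta,\alpha)$ if $s$ is odd, so that $y_s=x_{s\pm1}$.
Let the vectors $e_s,h_s$, $s\ge1$, form an orthonormal system in the real space $\ell_2$.
With amplitudes $t_s>0$ to be chosen, set
\[
 T_s=t_s\begin{cases}
 \chi_s(x_s)\chi_s(y_s)\,e_s, & s=1,2,3,\\
 \big(1-(x_s-z_s)^2\big)\chi_s(y_s)\,e_s, & s=4,5,\\
 \psi_{s+1}(y_s)\big(\psi_s(x_s)h_s+\delta_se_s\big)+\chi_s(y_s)\,e_s, & s\ge6,
 \end{cases}
\]
and let $\eta_r=\sum_{s\le r}T_s$ and $\eta=\sum_sT_s$.
Distinct terms take values in orthogonal subspaces.

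To each of the two variables we attach a sequence of functions $\zeta_1,\zeta_2,\dots$.
We take $\zeta_l=\psi_{l+2}$ if $l\ge4$ and the variable is $x_l$, and $\zeta_l=\chi_l$ otherwise.
Then $\zeta_l(z_i)=0$ for $i<l$ and $\zeta_l(z_l)\ne0$.
Hence interpolation at $z_1,\dots,z_r$ is uniquely solvable in $Z_r=\mathrm{span}\{\zeta_1,\dots,\zeta_r\}$.
The space $Z_3$ consists of the quadratic polynomials.
By inspection, the components of $T_s$ belong to $Z_s$ in both variables, and for $s\ge4$ they belong to $Z_{s-1}$ in the variable $x_s$.
In particular, $\eta_r$ has Tucker rank at most $(r,r)$.

\textbf{3. The residual.}
Suppose that $I_1=I_2=\{z_1,\dots,z_{s-1}\}$.
We claim that
\begin{equation}\label{eq:res}
 \eta-\hat\eta_{s-1}=D_s+\sum_{l>s}T_l,\qquad
 D_s=\begin{cases}T_s,&s\le5,\\[1mm]
 t_s\chi_s(y_s)\Big(\dfrac1s\,e_s-\dfrac{s-1}{s\,\delta_s}\,\psi_s(x_s)h_s\Big),&s\ge6.\end{cases}
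\end{equation}
The terms with $l>s$ vanish on $I_1\times I_2$, and their values are orthogonal to those of $\eta_s$.
They affect neither the core nor the minimizers, so $\hat\eta_{s-1}$ is the cross approximation of $\eta_s$.
For $s\le5$, the same reasoning removes $T_s$.
The remaining function $\eta_{s-1}$ is reproduced exactly, because the coefficients of interpolation in $Z_{s-1}$ solve both least-squares problems with zero residual.

Let $s\ge6$, and write $(x,y)=(x_s,y_s)$.
In the variable $x$, the function $\eta_s$ belongs to $Z_{s-1}$, so interpolation again solves the least-squares problem exactly.
Thus $\hat\eta_{s-1}(x,y)=\mu\,\eta_s(x,\cdot)$, where $\mu$ is a combination of the evaluations at $z_1,\dots,z_{s-1}$ that minimizes
\[
 \sum_{i<s}\|\eta_s(z_i,y)-\mu\,\eta_s(z_i,\cdot)\|^2 .
\]
Such a combination annihilates $\chi_s$.
Its values on $Z_{s-2}$ and on $\zeta_{s-1}=\psi_{s+1}$ can be prescribed freely.
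By orthogonality, the sum splits into the contributions of $\eta_{s-1}$ and $T_s$.
The function $\eta_{s-1}$ belongs to $Z_{s-2}$ in the variable $y=x_{s-1}$, so the first contribution vanishes if $\mu$ agrees on $Z_{s-2}$ with the evaluation at $y$.
With $u=\mu\psi_{s+1}-\psi_{s+1}(y)$, the second contribution is
\[
 t_s^2\sum_{i<s}\big\|\chi_s(y)e_s-u\big(\psi_s(z_i)h_s+\delta_se_s\big)\big\|^2
 =t_s^2\big[(s-1)(\chi_s(y)-u\delta_s)^2+u^2\delta_s^2\big].
\]
It is minimal for $u\delta_s=\frac{s-1}{s}\chi_s(y)$.
Then $\eta_s-\hat\eta_{s-1}=t_s\big[\chi_s(y)e_s-u(\psi_s(x)h_s+\delta_se_s)\big]=D_s$, which proves \eqref{eq:res}.

\textbf{4. The pivot.}
Let $p_s=(z_s,z_s)$ and $p\in[0,1]^2$.
For $s\le5$, the function $\|D_s\|^2$ equals $t_s^2\varphi(\alpha)^2\tilde\varphi(\beta)^2$, where $\varphi$ and $\tilde\varphi$ are nonnegative, equal one at $z_s$, and are at most $1-\frac14(\,\cdot-z_s)^2$.
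For $s\ge6$, the $h_s$-component contributes a term of the same form with a coefficient at least $t_s^2$, and the $e_s$-component is largest at $p_s$.
Since $\varphi^2\tilde\varphi^2\le\min\{\varphi,\tilde\varphi\}$, we obtain
\[
 \|D_s(p)\|^2\le\|D_s(p_s)\|^2-\tfrac18t_s^2\,|p-p_s|^2 .
\]
For $l>s$, the gradient of $\|T_l\|^2$ vanishes at $p_s$.
Indeed, $T_l(p_s)=0$ unless $l=s+1\ge6$.
In that case $T_l$ is built from $\chi_{s-1},\dots,\chi_{s+2}$, whose derivatives vanish at $z_s$.
Therefore $\|T_l(p)\|^2\le\|T_l(p_s)\|^2+K_lt_l^2|p-p_s|^2$, where $K_l$ depends only on $l$ and the nodes.
The terms in \eqref{eq:res} are orthogonal, so $p_s$ is the unique maximizer of $\|\eta-\hat\eta_{s-1}\|$ provided that
\begin{equation}\label{eq:small}
 \sum_{l>s}K_lt_l^2<\tfrac18t_s^2 .
\end{equation}
If this holds for all $s$, then by induction the pivots are $p_1,p_2,\dots$.

\textbf{5. The constants.}
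Choose $t_1,\dots,t_6,\delta_6,t_7,\delta_7,\dots$ in this order.
Take $t_l$ so small that $K_lt_l^2\le2^{-l}t_s^2/8$ for all $s<l$, and that
\[
 \|T_l\|\le2^{-l}\min\{1,\omega_1,\dots,\omega_l\}
\]
on the closed complex bidisc of radius $l$, for all admissible $\delta_l$ and $\delta_{l+1}$.
Then \eqref{eq:small} holds, $\eta$ is entire, $\|\eta\|_\infty\le1$, and $\|\eta-\eta_r\|_\infty\le\omega_r$.
For $s\ge6$, relations \eqref{eq:psi} and \eqref{eq:res} give
\[
 \|\eta(\alpha,\beta)-\hat\eta_{s-1}(\alpha,\beta)\|\ge\frac{t_s}{2\delta_s}\,\chi_s(\alpha)\chi_s(\beta).
\]
As $\chi_s>0$ almost everywhere, we can take $\delta_s$ so small that \eqref{eq:psi} holds and the right-hand side is at least $M_{s-1}$ outside a set of measure $2^{-(s-1)}$.
\end{proof}

\subsection{TuckerABC on a finite grid}
For $d=2$, TuckerABC \cite[\S~4]{BKO} maintains auxiliary sets $I_1',I_2'$ in addition to $I_1,I_2$.
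To select an index in mode $k$, it considers the residual as a matrix whose columns are all indices of mode $k$ and whose rows are the auxiliary indices of the other mode.
It draws a starting column and performs $\nrook$ rounds, each of which moves to the largest entry of the current column and then to the largest entry of the current row.
The final column joins $I_k$ and $I_k'$.
The approximation \eqref{eq:cross2} is updated after both modes have been treated.

\begin{corollary}\label{cor:abc}
Let both parameters range over a grid of $n$ points in $[0,1]$ that contains $0$, $1/2$, and $1$.
Fix $\nrook\ge1$, a number of iterations $\niter\le n-3$, and initial auxiliary sets, each containing a point other than these three.
Let the starting columns be drawn uniformly at random.
Then $\eta$ in Theorem~\ref{thm:div} can be chosen so that, with probability at least $1-2\niter(\niter+1)/n$, the entrywise error of TuckerABC in exact arithmetic is at least $M_s$ after every iteration $s=5,\dots,\niter$.
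\end{corollary}
\begin{proof}
Mark one such point in each auxiliary set.
Place $z_4,\dots,z_{\niter+1}$ at unmarked grid points and all later nodes off the grid.
With the stated probability, no starting column is a node.

In step 5, require in addition that $\sum_{l>s}\|T_l\|_\infty$ be smaller than every positive difference between two values of $\|D_s\|$ on the grid.
This is possible because $D_s$ is fixed before $t_{s+1}$ is chosen.
A maximizer of the residual \eqref{eq:res} over any part of the grid then also maximizes $\|D_s\|$ there.
Now $\|D_s\|$ is a product of two nonnegative univariate functions, each positive off the nodes and uniquely maximal at $z_s$.
The marked row ensures that the search reaches a row on which $D_s$ is not identically zero.
It then moves to the column $z_s$ and stays there.
So iteration $s$ selects $z_s$ in both modes, and the error at the grid point $p_{s+1}$ is at least $M_s$.
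\end{proof}

\section{Regularized cross approximation of function-valued tensors}\label{sec:reg}
\subsection{Regularized pseudoinverses}
A function-valued matrix $\bM\in\Hilb^{m\times n}$ is a linear operator $\F^n\to\Hilb^m$ and has an SVD $\bM=\mathbf{U}\Sigma\mathsf{V}^*$.
For $\eps>0$, let $\bM^\dagger_\eps=\mathsf{V}\phi(\Sigma)\mathbf{U}^*$ with one of two filters:
\[
 \phi(\sigma)=\frac{\sigma}{\sigma^2+\eps^2}\quad\text{(Tikhonov)},\qquad
 \phi(\sigma)=\begin{cases}1/\sigma,&\sigma>\eps,\\0,&\sigma\le\eps\end{cases}\quad\text{(truncation)}.
\]
In both cases the operator norm of $\bM^\dagger_\eps$ is at most $1/\eps$.
We set $\kappa=1$ for the first filter, $\kappa=3$ for the second, and
\[
 \Gamma=4d\,\kappa^d .
\]

\begin{lemma}\label{lem:filter}
Let $\ba\in\Hilb^m$ and $\vf=\bM_\eps^\dagger\ba$.
For every $\vc\in\F^n$,
\[
 \eps^{-2}\|\bM(\vc-\vf)\|^2+\|\vf\|^2\le\kappa J(\vc),\qquad J(\vc)=\eps^{-2}\|\ba-\bM\vc\|^2+\|\vc\|^2 .
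\]
\end{lemma}
\begin{proof}
For the Tikhonov filter, $\vf$ minimizes $J$.
Hence $J(\vc)=J(\vf)+\eps^{-2}\|\bM(\vc-\vf)\|^2+\|\vc-\vf\|^2$, and $J(\vf)\ge\|\vf\|^2$.

For truncation, let $\mathbf{r}=\ba-\bM\vc$ and consider the orthogonal projector $\mathsf{P}=\bM_\eps^\dagger\bM$.
Then $\vf=\mathsf{P}\vc+\bM_\eps^\dagger\mathbf{r}$, so $\|\vf\|^2\le2\|\mathsf{P}\vc\|^2+2\eps^{-2}\|\mathbf{r}\|^2$.
Also, $\bM(\vc-\vf)=\bM(\Id-\mathsf{P})\vc-\bM\bM_\eps^\dagger\mathbf{r}$.
These two terms are orthogonal, with norms at most $\eps\|(\Id-\mathsf{P})\vc\|$ and $\|\mathbf{r}\|$.
Adding the bounds proves the claim.
\end{proof}

\subsection{Tucker-cross approximation}
Let $\tA\in\Hilb^{n_1\times\dots\times n_d}$ and $I=(I_1,\dots,I_d)$ with $I_k\subseteq[n_k]$.
The core is $\tG=\tA(I_1,\dots,I_d)$.
For $j\in[n_k]$, denote by
\[
 \ba_k(j)=\tA(I_1,\dots,I_{k-1},j,I_{k+1},\dots,I_d)
\]
the corresponding slice, arranged as a column.
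The columns $\ba_k(j)$ with $j\in I_k$ form the transposed mode-$k$ unfolding $\bG_k$ of the core.
For $\vc_k\in\F^{I_k}$, we abbreviate $\tG[\vc_1,\dots,\vc_d]=\tG\times_1\vc_1^{\intercal}\times_2\dots\times_d\vc_d^{\intercal}\in\Hilb$.
The Cauchy--Schwarz inequality gives, for every $k$,
\begin{equation}\label{eq:cs}
 \|\tG[\vc_1,\dots,\vc_d]\|\le\|\bG_k\vc_k\|\prod_{l\ne k}\|\vc_l\|.
\end{equation}
The \emph{regularized Tucker-cross approximation} $\tB=\mathrm{cross}_\eps(\tA,I)$ is defined by
\begin{equation}\label{eq:cross}
 \tB(i_1,\dots,i_d)=\tG[\vf_1(i_1),\dots,\vf_d(i_d)],\qquad \vf_k(j)=(\bG_k)^\dagger_\eps\,\ba_k(j).
\end{equation}
It uses the same entries and the same inner products as the approximation of \cite{BKO}, which is its limit as $\eps\to0$.
We associate with it the potential
\[
 \Phi(I)=\prod_{k=1}^d\det\big(\Id+\eps^{-2}\bG_k^*\bG_k\big).
\]
The sets $I_k$ are always either all nonempty or all empty.
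In the latter case, $\tB=0$ and $\Phi=1$.

\subsection{Determinant inequality for the pivots}
\begin{theorem}\label{thm:det}
Let $\tB=\mathrm{cross}_\eps(\tA,I)$, let $i=(i_1,\dots,i_d)$ be any multi-index, and let $\rho=\|\tA(i)-\tB(i)\|$.
\begin{enumerate}
\item If $i\in I_1\times\dots\times I_d$, then $\rho^2\le\Gamma\eps^2/4$.
\item Otherwise, the sets $I_k^+=I_k\cup\{i_k\}$ satisfy
\[
 \Phi(I^+)\ge\Big(1+\frac{\rho^2}{\Gamma\eps^2}\Big)\Phi(I).
\]
\end{enumerate}
Consequently, \eqref{eq:intro} holds for every sequence of pivots, each lying outside the current core.
\end{theorem}
\begin{proof}
Let $\tG^+$ be the enlarged core, with transposed unfoldings $\bG_k^+$.
We extend vectors in $\F^{I_k}$ by zero to $\F^{I_k^+}$ and write $\ve_k$ for the coordinate vector of $i_k$.
Call a mode \emph{new} if $i_k\notin I_k$.
For a new mode, let $\vc_k\in\F^{I_k}$ minimize $\eps^{-2}\|\bG_k^+(\ve_k-\vc)\|^2+\|\vc\|^2$.
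For any other mode, let $\vc_k=\ve_k$.
In both cases, set
\[
 a_k=\eps^{-1}\|\bG_k^+(\ve_k-\vc_k)\|,\qquad b_k=\|\vc_k\|,\qquad \nu_k^2=a_k^2+b_k^2 .
\]
Thus $a_k=0$ and $b_k=\nu_k=1$ if the mode is not new.
Let $\Pi$ be the product of $1+\nu_k^2$ over the new modes.

\textbf{1. Growth of the potential.}
The matrix $\Id+\eps^{-2}(\bG_k^+)^*\bG_k^+$ is the Gram matrix of the columns of $\eps^{-1}\bG_k^+$ stacked on the identity matrix.
Its principal submatrix on $I_k$ dominates $\Id+\eps^{-2}\bG_k^*\bG_k$ in the positive semidefinite order, since enlarging the other sets only appends rows to the unfolding.
For a new mode, the squared distance from the new stacked column to the span of the others is $1+\nu_k^2$, and this is the factor by which that column multiplies the Gram determinant.
Hence
\begin{equation}\label{eq:gain}
 \Phi(I^+)\ge\Pi\,\Phi(I).
\end{equation}

\textbf{2. The entry is close to $\tG[\vc_1,\dots,\vc_d]$.}
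We have
\[
 \tA(i)-\tG[\vc_1,\dots,\vc_d]=\sum_{k=1}^d\tG^+[\vc_1,\dots,\vc_{k-1},\ve_k-\vc_k,\ve_{k+1},\dots,\ve_d].
\]
By \eqref{eq:cs}, the norm of this sum is at most $\eps S_1$, where $S_{d+1}=0$ and $S_k=a_k+b_kS_{k+1}$.
If mode $k$ is not new, then $S_k=S_{k+1}$.
If it is new, then $S_k^2\le\nu_k^2(1+S_{k+1}^2)$, and so $1+S_k^2\le(1+\nu_k^2)(1+S_{k+1}^2)$.
It follows that
\begin{equation}\label{eq:S}
 S_1^2\le\Pi-1 .
\end{equation}

\textbf{3. The approximant is close to $\tG[\vc_1,\dots,\vc_d]$.}
Write $\vf_k=\vf_k(i_k)$, $a_k'=\eps^{-1}\|\bG_k(\vc_k-\vf_k)\|$, and $b_k'=\|\vf_k\|$.
The column $\ba_k(i_k)-\bG_k\vc_k$ consists of some of the entries of $\bG_k^+(\ve_k-\vc_k)$.
Lemma~\ref{lem:filter} therefore gives $a_k'^2+b_k'^2\le\kappa\nu_k^2$.
Next,
\[
 \tG[\vc_1,\dots,\vc_d]-\tB(i)=\sum_{k=1}^d\tG[\vf_1,\dots,\vf_{k-1},\vc_k-\vf_k,\vc_{k+1},\dots,\vc_d].
\]
By \eqref{eq:cs} and $b_l\le\nu_l$, the norm of this sum is at most $\eps S_1'$, where $S_{d+1}'=0$ and $S_k'=a_k'\prod_{l>k}\nu_l+b_k'S_{k+1}'$.
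The Cauchy--Schwarz inequality yields $S_k'^2\le\kappa\nu_k^2\big(\prod_{l>k}\nu_l^2+S_{k+1}'^2\big)$.
By downward induction on $k$,
\begin{equation}\label{eq:Sp}
 S_1'^2\le d\kappa^d\prod_{k=1}^d\nu_k^2 .
\end{equation}

\textbf{4. Conclusion.}
We have shown that $\rho\le\eps(S_1+S_1')$.
If no mode is new, then $S_1=0$ and all $\nu_k=1$, which gives the first claim.
Otherwise $\prod_k\nu_k^2\le\Pi-1$, and \eqref{eq:S} and \eqref{eq:Sp} give
\[
 \rho^2\le\eps^2\big(1+\sqrt{d\kappa^d}\big)^2(\Pi-1)\le\Gamma\eps^2(\Pi-1).
\]
Together with \eqref{eq:gain}, this is the second claim.
\end{proof}

\section{Adaptive cross approximation with regularization}\label{sec:alg}
From now on, we normalize $\|\tA\|_\infty\le1$.
Given a tolerance $0<\tau\le1/2$ and an exponent $\theta\ge0$, we regularize at the level
\begin{equation}\label{eq:eps}
 \eps=\tau^{1+\theta}/\sqrt\Gamma .
\end{equation}
Algorithm~\ref{alg:main} accepts a pivot when its residual exceeds $\tau$ and stops after $L$ consecutive rejections.
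It needs no information about the ranks.
Its complete-pivoting variant replaces the draw and the rook search by a maximization over all entries, and takes $L=1$.

\begin{algorithm}[ht]
\caption{Regularized adaptive Tucker-cross approximation}\label{alg:main}
\DontPrintSemicolon
\KwIn{$\tA\in\Hilb^{n_1\times\dots\times n_d}$, tolerance $\tau$, level $\eps$, integers $L\ge1$ and $\nrook\ge0$}
$\tB\gets0$, $I_1\gets\emptyset,\dots,I_d\gets\emptyset$, $\ell\gets0$\;
\While{$\ell<L$}{
 draw $i\in[n_1]\times\dots\times[n_d]$ uniformly at random\;
 \For{$t=1,\dots,\nrook$}{
  \For{$k=1,\dots,d$}{
   $i_k\gets\operatorname{argmax}_{j\in[n_k]}\|(\tA-\tB)(i_1,\dots,i_{k-1},j,i_{k+1},\dots,i_d)\|$\;
  }
 }
 \eIf{$\|\tA(i)-\tB(i)\|>\tau$}{
  $I_k\gets I_k\cup\{i_k\}$ for all $k$, \ $\tB\gets\mathrm{cross}_\eps(\tA,I)$, \ $\ell\gets0$\;
 }{
  $\ell\gets\ell+1$\;
 }
}
\KwOut{$\tB$}
\end{algorithm}

If $N$ pivots are accepted and the computed entries are cached, the number of evaluated entries (PDE solves) is at most
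\begin{equation}\label{eq:cost}
 N^{d-1}\sum_kn_k+(N+1)L\Big(1+\nrook\sum_kn_k\Big).
\end{equation}

\subsection{Number of pivots}
By the first part of Theorem~\ref{thm:det}, every accepted pivot lies outside the current core.
After $N\ge1$ acceptances, the second part gives
\begin{equation}\label{eq:master}
 \big(1+\tau^{-2\theta}\big)^N<\Phi(I),\qquad |I_k|\le N .
\end{equation}
The bounds on $N$ below use only \eqref{eq:master}.
They are deterministic and hold for every way of searching for pivots.

Let $r_k(\omega)$ be the least $k$th component of the Tucker rank among all tensors within entrywise distance $\omega$ of $\tA$, and let
\[
 R(\omega)=r_1(\omega)+\dots+r_d(\omega).
\]
Any Tucker approximation with entrywise error $\tau$ has rank at least $r_k(\tau)$ in mode $k$.
Thus at least $\max_kr_k(\tau)$ pivots are necessary to reach that error.

\begin{theorem}\label{thm:count}
Let $\theta>0$, $q>1+\theta$, and $N_*=\frac q\theta R(\tau^q)$.
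Suppose that
\begin{equation}\label{eq:cond}
 4d\,\Gamma\,(N_*+1)^d\le\tau^{-2(q-1-\theta)} .
\end{equation}
Then at most $N_*$ pivots are accepted.
With the truncation filter, every approximant has Tucker rank at most $(r_1(\tau^q),\dots,r_d(\tau^q))$.
\end{theorem}
\begin{proof}
Let $\omega=\tau^q$ and $R=R(\omega)$.
If $R=0$, then $\|\tA\|_\infty\le\omega<\tau$ and no pivot is accepted.
Let $R\ge1$, and consider the moment when $N\le N_*+1$ pivots have been accepted.
By \eqref{eq:eps} and \eqref{eq:cond},
\[
 y:=N^d\omega^2/\eps^2\le1/(4d).
\]
The core has at most $N^d$ entries.
Hence the singular values of $\bG_k$ satisfy $\sigma_1^2\le N^d$, and the Eckart--Young theorem gives $\sum_{j>r_k(\omega)}\sigma_j^2\le N^d\omega^2=y\eps^2$.
Since $\omega^2+y\le1/2$, we obtain
\[
 \Phi(I)\le\big(1+N^d/\eps^2\big)^Re^{dy}=\omega^{-2R}(\omega^2+y)^Re^{dy}\le\omega^{-2R}.
\]
Now \eqref{eq:master} gives $\tau^{-2\theta N}<\tau^{-2qR}$, that is, $N<N_*$.
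The value $N=\lfloor N_*\rfloor+1$ is therefore never reached.
Finally, $\sigma_{r_k(\omega)+1}^2\le y\eps^2<\eps^2$, so the truncated pseudoinverse of $\bG_k$ has rank at most $r_k(\omega)$.
\end{proof}

If the best errors decay superalgebraically, that is, $R(\omega)=\omega^{-o(1)}$, then \eqref{eq:cond} holds for all small $\tau$.
How small depends only on $d,\theta,q$ and the bound on $R$, and not otherwise on the mode sizes or on $\Hilb$.
The choice $\theta=1$, $q=3$ gives at most $3R(\tau^3)$ pivots, while a small $\theta$ brings $q$ arbitrarily close to one.
In particular, best errors of order $\exp(-cr^a)$ lead to $O(\log^{1/a}(1/\tau))$ pivots, which is the same type of decay.

\begin{remark}
The sum of the ranks cannot be replaced by their maximum.
Let the entries with at most one index different from $1$ be orthonormal, and let all other entries vanish.
For $j\notin I_k$, the slice $\ba_k(j)$ is orthogonal to the range of $\bG_k$, so $\tB$ vanishes outside the core.
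Each accepted pivot thus has at most one index different from $1$.
The error stays at least one until all indices are selected, which takes at least $\sum_k(n_k-1)=R(0)-d$ pivots.
The factor $q/\theta$ in Theorem~\ref{thm:count} can be made arbitrarily close to one by taking $\theta$ large.
\end{remark}

\begin{proposition}\label{prop:alg}
Let $\theta=0$, and let $N$ be the number of accepted pivots.
\begin{enumerate}
\item If the singular values of every transposed unfolding of $\tA$ satisfy $\sigma_j\le Cj^{-p}$ with $p>1/2$, then $N\le C'\tau^{-1/p}$.
\item If $r_k(\omega)\le C\omega^{-1/p}$ for all $k$ and $\omega>0$, with $p>(d-1)/2$, then $N\le C'\tau^{-1/(p-(d-1)/2)}$.
\end{enumerate}
The constant $C'$ depends only on $C$, $p$, and $d$.
\end{proposition}
\begin{proof}
For $b>1$ and $t>0$, comparison with an integral gives $\sum_{j\ge1}\log(1+tj^{-b})\le c_bt^{1/b}$.
In the first case, the singular values of $\bG_k$ do not exceed those of the full unfolding.
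So \eqref{eq:master} gives $N\log2\le d\,c_{2p}(C/\eps)^{1/p}$.

In the second case, take $\omega=(C/r)^p$ to see that the singular values of $\bG_k$ satisfy $\sum_{j>r}\sigma_j^2\le N^d(C/r)^{2p}$ for $r\ge1$.
With $r=\lfloor j/2\rfloor$ and $\sigma_1^2\le N^d$, this gives $\sigma_j^2\le C''N^dj^{-2p-1}$ for all $j$.
Hence $N\log2\le d\,c_{2p+1}(C''N^d/\eps^2)^{1/(2p+1)}$, and it remains to solve for $N$.
\end{proof}

The second hypothesis passes from a function to its samples on any grid.
We do not know whether the loss of $(d-1)/2$ in the exponent is necessary.

\subsection{Accuracy at termination}
With complete pivoting, the output satisfies $\|\tA-\tB\|_\infty\le\tau$, so the preceding results are convergence rates.
A search that inspects few entries can miss an isolated large one.
Without further assumptions, an exceptional set is therefore unavoidable.

\begin{proposition}\label{prop:most}
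Let $N_*$ be a deterministic bound on the number of accepted pivots, and let $0<\delta<1$.
With probability at least $1-(N_*+1)e^{-\delta L}$, the output of Algorithm~\ref{alg:main} has error greater than $\tau$ on less than a fraction $\delta$ of the entries.
If $\nrook\ge1$, the same holds for the fraction of mode-$1$ fibers that contain such an entry.
\end{proposition}
\begin{proof}
Rook moves never decrease the residual, so a start at an entry with residual greater than $\tau$ leads to acceptance.
If $\nrook\ge1$, so does a start anywhere on the mode-$1$ fiber of such an entry.
Condition on the history up to the formation of an approximant.
If these starts make up a fraction at least $\delta$, this approximant is returned with probability at most $(1-\delta)^L$.
There are at most $N_*+1$ approximants.
\end{proof}

\subsection{Comparison with TuckerABC}\label{sec:compare}
\paragraph{Regularization.}
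The implementation in \cite{BKO} determines numerical ranks near machine precision, by pivoted Gram--Schmidt.
Here the level is tied to the tolerance by \eqref{eq:eps}.
Exact interpolation of the core is replaced by interpolation up to $\tau^{1+\theta}/2$ (Theorem~\ref{thm:det}).

\paragraph{Pivots.}
TuckerABC searches each mode separately, on the fibers through auxiliary sets.
Algorithm~\ref{alg:main} starts each search anywhere in the tensor and adds all coordinates of one pivot, so that the entry found enters the core.
These changes cannot replace regularization, since complete pivoting diverges in Theorem~\ref{thm:div}.

\paragraph{Stopping criterion.}
TuckerABC runs for a prescribed number of iterations, and testing on sampled entries is suggested in \cite{BKO} as a heuristic.
Theorem~\ref{thm:count} and Proposition~\ref{prop:most} bound the time until such a test succeeds and state what its success guarantees.

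\section{Reduced-order modeling: Analytic parameter-to-solution maps}\label{sec:rom}
Let $\eta:[0,1]^d\to\Hilb$ with $\|\eta\|_\infty\le1$.
We assume that, for every $m\ge0$, there is an $\Hilb$-valued polynomial $P_m$ of degree at most $m$ in each variable such that
\begin{equation}\label{eq:analytic}
 \|\eta-P_m\|_\infty\le C_0\varrho^{-m},\qquad \varrho>1 .
\end{equation}
This holds whenever $\eta$ is analytic in a neighborhood of the cube, however small.
An example is the solution map of a uniformly elliptic diffusion problem whose coefficient depends analytically on the parameters; see \cite{CohenDeVore}.
Let $\tA$ consist of the values of $\eta$ on the uniform grid with nodes $(j-1)/(n_k-1)$, $j\in[n_k]$.
We show that a large residual of such a tensor cannot be confined to a small set.

\subsection{Large values of polynomials on a grid}
We use the Remez inequality \cite[Thm.~5.1.1]{BE}.
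If a real polynomial of degree at most $m$ is bounded in modulus by one on a subset of $[0,1]$ of measure at least $1-b$, then on $[0,1]$ it is bounded by the value of the $m$th Chebyshev polynomial at $\frac{1+b}{1-b}$.
This value is at most $\big(\frac{1+\sqrt b}{1-\sqrt b}\big)^m$, which is less than $e^{3m\sqrt b}$ for $m\ge1$ and $0<b\le1/4$.

\begin{lemma}\label{lem:remez}
Let $P$ be an $\Hilb$-valued polynomial of degree at most $m\ge1$ in each variable.
Let $0<b\le1/4$ and $n_k\ge4(m+1)/b$ for all $k$.
For every grid point $x^*$, the inequality $\|P(x)\|\ge e^{-3dm\sqrt b}\|P(x^*)\|$ holds on at least a fraction $(b/2)^d$ of the grid.
\end{lemma}
\begin{proof}
Let $p$ be a real univariate polynomial of degree at most $m$.
By the Remez inequality, the subset of $[0,1]$ where $|p|\ge e^{-3m\sqrt b}\max_{[0,1]}|p|$ has measure at least $b$.
It is a union of at most $2m+1$ closed intervals.
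So it contains at least $b(n_k-1)-(2m+1)\ge bn_k/2$ nodes of the $k$th grid.

Now take $p=\operatorname{Re}\langle P,h\rangle$ with a unit vector $h$ such that $p(x^*)=\|P(x^*)\|$.
Apply the univariate statement along the mode-$1$ fiber through $x^*$, then along the mode-$2$ fiber through each point obtained, and so on.
\end{proof}

\subsection{Uniform convergence with rook pivoting}
\begin{theorem}\label{thm:analytic}
Assume \eqref{eq:analytic}, and fix $\theta>0$, $q>1+\theta$, and $0<\gamma<1$.
There are constants $C$ and $\tau_0>0$, depending only on $d,C_0,\varrho,\theta,q,\gamma$, with the following property.
If $\tau\le\tau_0$ and $n_k\ge C\log(1/\tau)$ for all $k$, then Algorithm~\ref{alg:main}, with the level \eqref{eq:eps} and any $\nrook\ge0$, accepts at most
\[
 N_*=\frac q\theta\,R(\tau^q)\le C\log(1/\tau)
\]
pivots.
With probability at least $1-(N_*+1)e^{-L/C}$, its output satisfies
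\[
 \|\tA-\tB\|_\infty\le\tau^{1-\gamma}.
\]
\end{theorem}
\begin{proof}
The polynomial $P_m$ has rank at most $m+1$ in every mode.
Hence $R(\tau^q)=O(\log(1/\tau))$, condition \eqref{eq:cond} holds for small $\tau$, and Theorem~\ref{thm:count} gives the first claim.

Let $\tB$ be any approximant formed by the algorithm, and let $m$ be such that $\xi=C_0\varrho^{-m}\le1$.
In the formula for $\vf_k$ in \eqref{eq:cross}, keep the pseudoinverse and replace the slices of $\eta$ by those of $P_m$.
This gives vector-valued polynomials $\tilde\vf_k$ of degree at most $m$.
With $\Lambda=2N_*^{d/2}/\eps$, at all nodes
\[
 \|\vf_k\|\le\Lambda,\qquad\|\tilde\vf_k\|\le\Lambda,\qquad\|\vf_k-\tilde\vf_k\|\le\Lambda\xi .
\]
Since $\|\tG\|\le N_*^{d/2}$, the polynomial $P=P_m-\tG[\tilde\vf_1,\dots,\tilde\vf_d]$ satisfies, on the grid,
\[
 \|(\tA-\tB)-P\|_\infty\le\big(1+dN_*^{d/2}\Lambda^d\big)\xi .
\]
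The factor in parentheses is at most a fixed power of $1/\tau$.
So the right-hand side is at most $\tau$ for some $1\le m\le C_1\log(1/\tau)$, with $C_1$ depending only on the listed quantities.

Set $b=\min\{1/4,(\gamma/(6dC_1))^2\}$, so that $e^{-3dm\sqrt b}\ge\tau^{\gamma/2}$.
Lemma~\ref{lem:remez} applies if $C$ is large enough.
Suppose that $\|\tA-\tB\|_\infty>\tau^{1-\gamma}$.
Then, on at least a fraction $\delta=(b/2)^d$ of the grid,
\[
 \|\tA(i)-\tB(i)\|\ge\tau^{\gamma/2}\big(\tau^{1-\gamma}-\tau\big)-\tau>\tau,
\]
where the last inequality holds for small $\tau$.
By Proposition~\ref{prop:most}, such a $\tB$ is returned with probability at most $(N_*+1)e^{-\delta L}$.
It remains to take $C\ge1/\delta$.
\end{proof}

For a fixed failure probability, $L=O(\log\log(1/\tau))$ starts suffice.
The bound \eqref{eq:cost} on the number of PDE solves is then linear in the mode sizes and depends on the actual Tucker ranks, which may be much smaller than the polynomial degree in \eqref{eq:analytic}.
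The constant $C$ obtained from the proof grows rapidly with $d$.

\subsection{Classical ACA with rook pivoting}
For scalar matrices, the rook property itself can take the place of regularization.

\begin{corollary}\label{cor:aca}
Let $d=2$ and $\Hilb=\F$.
In Algorithm~\ref{alg:main}, use the classical approximant $\tA(:,I_2)\,\tA(I_1,I_2)^{-1}\tA(I_1,:)$.
Continue each rook search until the current residual entry is maximal in modulus in both its row and its column.
Then the conclusions of Theorem~\ref{thm:analytic} hold.
\end{corollary}
\begin{proof}
We use $\eps$ from \eqref{eq:eps}, with $\Gamma=8$, only in the analysis.
The method is Gaussian elimination.
With its rows and columns in the order of selection, the core factors as $\mathsf{L}\mathsf{D}\mathsf{U}$, where the diagonal matrix $\mathsf{D}$ contains the pivots, of moduli $\rho_s>\tau$.
Since $\rho_s^2/\eps^2>8\tau^{-2\theta}>1+\tau^{-2\theta}$,
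\[
 \big(1+\tau^{-2\theta}\big)^N<\prod_{s=1}^N\frac{\rho_s^2}{\eps^2}=\det\big(\eps^{-2}\bG_1^*\bG_1\big)\le\Phi(I).
\]
This is \eqref{eq:master}, so the bound $N\le N_*=O(\log(1/\tau))$ follows as before.

By the rook property, the entries of the unit triangular matrices $\mathsf{L}$ and $\mathsf{U}$ have modulus at most one.
Their inverses have operator norm at most $2^N$.
The inverse of the core thus has norm at most $4^{N_*}/\tau$, which is bounded by a fixed power of $1/\tau$.
The proof of Theorem~\ref{thm:analytic} applies with this bound in place of $1/\eps$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Angluin} D. Angluin, \emph{Learning regular sets from queries and counterexamples}, Inform. and Comput., 75 (1987), pp.~87--106.
\bibitem{AW} K. S. Azoury and M. K. Warmuth, \emph{Relative loss bounds for on-line density estimation with the exponential family of distributions}, Mach. Learn., 43 (2001), pp.~211--246.
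\bibitem{Bebendorf} M. Bebendorf, \emph{Approximation of boundary element matrices}, Numer. Math., 86 (2000), pp.~565--589.
\bibitem{Binev} P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk, \emph{Convergence rates for greedy algorithms in reduced basis methods}, SIAM J. Math. Anal., 43 (2011), pp.~1457--1472.
\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.
\bibitem{Bud} S. Budzinskiy, \emph{Matrices over a Hilbert space and their low-rank cross approximation}, arXiv:2505.05134, 2025.
\bibitem{BKO} S. Budzinskiy, V. Kazeev, and M. Olshanskii, \emph{Low-rank cross approximation of function-valued tensors for reduced-order modeling of parametric PDEs}, arXiv:2511.22650, 2025.
\bibitem{CHHN} H. Cai, K. Hamm, L. Huang, and D. Needell, \emph{Mode-wise tensor decompositions: Multi-dimensional generalizations of CUR decompositions}, J. Mach. Learn. Res., 22 (2021).
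\bibitem{CC} C. F. Caiafa and A. Cichocki, \emph{Generalizing the column--row matrix decomposition to multi-way arrays}, Linear Algebra Appl., 433 (2010), pp.~557--573.
\bibitem{CWW} M. Che, Y. Wei, and C. Wu, \emph{Intrinsic low-Tucker-rank theory and unified tensor CUR decomposition for high-dimensional hyperinterpolation}, arXiv:2607.19741, 2026.
\bibitem{CD} J. Chiu and L. Demanet, \emph{Sublinear randomized algorithms for skeleton decompositions}, SIAM J. Matrix Anal. Appl., 34 (2013), pp.~1361--1383.
\bibitem{CohenDeVore} A. Cohen and R. DeVore, \emph{Approximation of high-dimensional parametric PDEs}, Acta Numer., 24 (2015), pp.~1--159.
\bibitem{CMP} M. B. Cohen, C. Musco, and J. Pachocki, \emph{Online row sampling}, in Proc. APPROX/RANDOM, 2016.
\bibitem{CKM} A. Cortinovis, D. Kressner, and S. Massei, \emph{On maximum volume submatrices and cross approximation for symmetric semidefinite and diagonally dominant matrices}, Linear Algebra Appl., 593 (2020), pp.~251--268.
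\bibitem{DPW} R. DeVore, G. Petrova, and P. Wojtaszczyk, \emph{Greedy algorithms for reduced bases in Banach spaces}, Constr. Approx., 37 (2013), pp.~455--466.
\bibitem{Gilles} M. A. Gilles, \emph{Convergence rates for pivoted QR and LU}, arXiv:2607.26863, 2026.
\bibitem{GTZ} S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin, \emph{A theory of pseudoskeleton approximations}, Linear Algebra Appl., 261 (1997), pp.~1--21.
\bibitem{HQS} D. Hayes, J.-M. Qiu, and T. Shi, \emph{An efficient projection enhanced interpolation based tensor train decomposition}, arXiv:2602.07653, 2026.
\bibitem{OST} I. V. Oseledets, D. V. Savostianov, and E. E. Tyrtyshnikov, \emph{Tucker dimensionality reduction of three-dimensional arrays in linear time}, SIAM J. Matrix Anal. Appl., 30 (2008), pp.~939--956.
\bibitem{Sav} D. V. Savostyanov, \emph{Quasioptimality of maximum-volume cross interpolation of tensors}, Linear Algebra Appl., 458 (2014), pp.~217--244.
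\bibitem{TT} A. Townsend and L. N. Trefethen, \emph{Continuous analogues of matrix factorizations}, Proc. R. Soc. A, 471 (2015), 20140585.
\bibitem{Vovk} V. Vovk, \emph{Competitive on-line statistics}, Int. Stat. Rev., 69 (2001), pp.~213--248.
\bibitem{Wallin} H. Wallin, \emph{The convergence of Pad\'e approximants and the size of the power series coefficients}, Appl. Anal., 4 (1974), pp.~235--251.
\bibitem{ZFL} Y. Zhang, M. Fornace, and M. Lindsey, \emph{Fast and accurate interpolative decompositions for general, sparse, and structured tensors}, arXiv:2503.18921, 2025.
\end{thebibliography}

\end{document}
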